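# A Topological Dichotomy for Causal Identification in Lipschitz Models with Independent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which causal effects are identified by the observational distribution of a topologically typical causal model. We consider finitely many variables ranging over a compact metric space without isolated points, independent latent confounders, and mechanisms that are Lipschitz in total variation in their observed parents. For every acyclic diagram and every effect, we prove that the models at which the effect is identified are either comeager or nowhere dense in a natural metric on mechanisms. A simple graphical criterion decides which. The criterion is strictly more permissive than the do-calculus: it holds whenever no treatment has all of its confounders shared by one other variable. We also show that, in this class and with at least three variables, excluding a confounder of *all* the variables makes the interventional level of the causal hierarchy collapse generically to the observational level, with no knowledge of the causal arrows. The main tool is a perturbation that plants a small randomized experiment in any model, together with observable evidence that it was randomized.

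## 1 Introduction and Motivation

The do-calculus is complete [13, 16]. When it fails to identify an effect, some two models compatible with the diagram agree on the observational distribution and disagree on the effect. This is a statement about the worst case. It leaves open whether a *typical* model has such a rival, and in linear models the two questions have different answers [9].

Ibeling and Icard [14] proposed to study typicality topologically, building on the causal hierarchy theorem of [2]. For discrete models without assumptions, they showed that observational distributions never determine interventional ones, and that interventional distributions determine counterfactual ones only on a meager set. They named continuous variables, and subspaces defined by familiar causal assumptions, as directions for further work. The most familiar assumption is a causal diagram. We therefore ask: *given a diagram, which effects are identified at a generic model?*

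We answer this question completely for a nonparametric class of continuous models. Confounders are independent and may act in arbitrary measurable ways. The only regularity condition is that each mechanism be Lipschitz, in total variation, in its observed parents. Say that $W$ *dominates* $X$ if every confounder of $X$ also feeds $W$. Within this class we prove the following.

1. **A dichotomy (Theorem 1).** An effect is identified on a comeager set of models unless some relevant district contains both a child of a treatment and a variable dominating that treatment. In that case it is identified only on a nowhere dense set.
2. **Collapse without a graph (Theorem 2, Corollary 1).** If every variable is confounded and none dominates another, a generic observational distribution determines all interventional distributions, even when the arrows are unknown. For three or more variables, this applies to the class that excludes only a common cause of all of them.
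3. **Inference (Corollary 2).** Given a Lipschitz bound, these effects admit confidence regions that are valid at every model and shrink to a point at generic models.

The idea is to perturb a model in two small ways. First, each variable records a tag of each of its confounders in its low-order digits. Second, a pseudorandom function of these tags occasionally overrides the treatment. The overridden units form a randomized experiment. The difficulty is to show that they do so in *every* model with the same observational distribution, including models with further hidden confounding. A rival model would have to bias the selection of these units while keeping all records consistent. The Lipschitz condition limits the information that can pass along arrows, and we show that this makes such a bias impossible.

**Prior work.** We use the factorization of Tian and Pearl [18] and the diagrams of Evans [7]. The closest topological results on diagrams concern the typicality of faithfulness [4]. Identifying an effect from a special subpopulation is an old idea [12], recently developed for extreme values of proxies [3].

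That perfect correlations reveal which source produced them is known from [10, 17], and entropic bounds for bottlenecks appear in [8]. Our pseudorandom functions are the extractors and low-discrepancy functions of communication complexity [1, 6, 15]. The closest precedent for Lemma 2 is due to Boreiri, Brunner and Sekatski [5], who certify fair sampling from exact saturation of Finner's inequality in networks with bipartite sources and no communication. We need an approximate statement, with sources of any arity and arrows among the observed variables, and the proof is different.

Sections 2–4 set up the models, the hierarchy and the topologies. The results appear in §5, with sketches of the main lemmas. Full proofs are in the appendices.

## 2 Structural Causal Models

**Notation.** Fix a set $\mathbf V$ of $n$ endogenous variables. Each ranges over a nonempty compact metric space $(\chi,d)$ with no isolated points and diameter at most $1$. Examples are $[0,1]$ and $\{0,1\}^\omega$, a block of infinitely many binary variables. Products $\chi_{\mathbf S}$ carry the maximum metric, and $\mathfrak P(\cdot)$ denotes Borel probability measures. We write $\mathrm{TV}$ for total variation distance and $\mathsf W$ for the Wasserstein-1 distance. The latter metrizes the weak topology, and $\mathsf W\le \mathrm{TV}$. Finally, $[N]=\{1,\dots,N\}$.

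### 2.1 Diagrams

**Definition 1.** A *diagram* $G=(\to,\mathcal E)$ consists of an acyclic relation $\to$ on $\mathbf V$ and a family $\mathcal E$ of nonempty subsets covering $\mathbf V$, none contained in another. Each $e\in\mathcal E$ stands for a *confounder* $U_e$ feeding the members of $e$. Write $\mathbf{Pa}(V)$ for the parents of $V$ and $\partial V=\{e\in\mathcal E:V\in e\}$.

Variables in a common $e$ are *siblings*. The *districts* of a set $\mathbf D\subseteq\mathbf V$ are its connected components under the sibling relation. We say that $W$ *dominates* $V$ if $\partial V\subseteq\partial W$.

The conditions on $\mathcal E$ lose no generality. A confounder feeding a subset of $e$ can be merged into $U_e$, and an unconfounded variable gets a singleton. Ordinary bidirected edges are the sets of size two.

### 2.2 Mechanisms and Interventions

For $L>0$, let $\mathcal K^L_V$ be the set of kernels $k:\chi_{\mathbf{Pa}(V)}\to\mathfrak P(\chi)$ satisfying
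$$\mathrm{TV}\big(k(\cdot\mid\mathbf p),k(\cdot\mid\mathbf p')\big)\le L\,d(\mathbf p,\mathbf p').$$
We give it the metric $\sup_{\mathbf p}\mathsf W\big(k(\cdot\mid\mathbf p),k'(\cdot\mid\mathbf p)\big)$.

**Definition 2.** An *$L$-Lipschitz model* $\mathcal M$ over $G$ assigns to each $V$ a measurable map $u\mapsto k_V^u$ from $[0,1]^{\partial V}$ to $\mathcal K_V^L$. Let the $U_e$ be independent and uniform on $[0,1]$. The intervention $\mathbf X:=\mathbf x$ has distribution
$$p^{\mathcal M}_{\mathbf x}(d\mathbf v)=\mathbb E\prod_{V\notin\mathbf X}k_V^{U}\big(dv_V\mid \mathbf v_{\mathbf{Pa}(V)}\big),\qquad \mathbf v_{\mathbf X}=\mathbf x .$$
The empty intervention gives the observational distribution $p^{\mathcal M}$.

Sampling each kernel with private noise yields a structural causal model in the usual sense. No regularity is required in $u$, and the kernels need not have densities.

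**Example 1.** Let $V$ be $g(\mathbf{Pa}(V),U)$ plus independent Gaussian noise, clipped to $[0,1]$. This mechanism qualifies if $g$ is Lipschitz in the parents, uniformly in $U$. On $\{0,1\}^\omega$ with its usual metric, any mechanism that reads only a fixed finite set of bits of its parents qualifies.

### 2.3 SCM Classes

Let $\mathfrak M^L_G$ be the class of $L$-Lipschitz models over $G$. Let $\mathfrak M^L_{\mathcal E}$ be the union of these classes over all acyclic relations $\to$, with $\mathcal E$ fixed. Dropping the superscript denotes the union over all $L$. Thus $\mathfrak M_{\mathcal E}$ assumes nothing about the arrows, the causal order or the size of the Lipschitz constant.

## 3 The Causal Hierarchy

### 3.1 Identification and Collapse

Level 1 of the hierarchy consists of observational distributions, and Level 2 of families of interventional distributions. Let $\mathbf X,\mathbf Y\subseteq\mathbf V$ be disjoint.

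**Definition 3.** The effect $p_{\mathbf x}(\mathbf Y)$ is *identified at* $\mathcal M\in\mathfrak M_G$ if $p^{\mathcal M'}_{\mathbf x}(\mathbf Y)=p^{\mathcal M}_{\mathbf x}(\mathbf Y)$ for every $\mathcal M'\in\mathfrak M_G$ with $p^{\mathcal M'}=p^{\mathcal M}$.

The rival $\mathcal M'$ need not be generic and may have any Lipschitz constant.

For unknown arrows, put $\mathfrak S_1(\mathcal E)=\{p^{\mathcal M}:\mathcal M\in\mathfrak M_{\mathcal E}\}$. The *collapse set* $\mathfrak C_1(\mathcal E)$ consists of those $\mu\in\mathfrak S_1(\mathcal E)$ such that all models in $\mathfrak M_{\mathcal E}$ inducing $\mu$ agree on Level 2.

### 3.2 Obstructions

Let $\mathbf D$ be the set of variables with a directed path to $\mathbf Y$, possibly trivial, that avoids $\mathbf X$.

**Definition 4.** The pair $(\mathbf X,\mathbf Y)$ is *obstructed* in $G$ if, for some $X\in\mathbf X$, a single district of $\mathbf D$ contains both a child of $X$ and a variable dominating $X$. These two may coincide.

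An obstruction is a special kind of hedge [16], so every effect identified by the do-calculus is unobstructed. The converse fails, as the following cases of the effect of $X$ on $Y$ show.

| Arrows | $\mathcal E$ | Do-calculus | Obstructed |
|---|---|---|---|
| $X\to Y$ | $XY$ | fails | yes |
| $Z\to X\to Y$ | $Z,\ XY$ | fails | yes |
| $X\to Z\to Y$ | $Z,\ XY$ | succeeds | no |
| $X\to Y,\ X\to Z$ | $XY,\ XZ$ | fails | no |
| $X\to Z\to Y,\ X\to Y$ | $XY,\ XZ,\ YZ$ | fails | no |

In the last row every pair of variables is both confounded and joined by an arrow.

## 4 The Weak Topology

### 4.1 Topologizing Mechanisms

We apply the weak topology to the mechanisms themselves. On $\mathfrak M_G^L$ put
$$\rho(\mathcal M,\mathcal M')=\sum_V\mathbb E\,\sup_{\mathbf p}\mathsf W\big(k_V^U(\cdot\mid\mathbf p),k_V'^{\,U}(\cdot\mid\mathbf p)\big),$$
identifying models at distance zero.

**Fact 1.** The space $(\mathfrak M^L_G,\rho)$ is complete, and
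$$\mathsf W\big(p^{\mathcal M}_{\mathbf x},p^{\mathcal M'}_{\mathbf x'}\big)\le(1+L)^n\big(\rho(\mathcal M,\mathcal M')+d(\mathbf x,\mathbf x')\big).\tag{1}$$

Hence comeager sets of models are dense, and the maps to Levels 1 and 2 are continuous in the weak causal topologies of [14].

### 4.2 Certificates

Weakly open sets correspond to statistically verifiable hypotheses [11, 14]. We will obtain identification from open conditions of the following kind.

**Definition 5.** Let $\mathfrak N$ be a class of models. A weakly open $O\subseteq\mathfrak P(\chi_{\mathbf V})$ is a *$\delta$-certificate* for $(\mathbf X,\mathbf Y)$ over $\mathfrak N$ if
$$\sup_{\mathbf x}\mathsf W\big(p^{\mathcal M'}_{\mathbf x}(\mathbf Y),p^{\mathcal M''}_{\mathbf x}(\mathbf Y)\big)\le\delta$$
for all $\mathcal M',\mathcal M''\in\mathfrak N$ whose observational distributions lie in $O$.

## 5 Identification is Comeager or Nowhere Dense

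The positive half rests on a statement about discrete systems.

**Definition 6.** A set $\mathbf I\subseteq\mathbf V$ is *closed* if each of its members has at least two confounders, and every variable dominating a member of $\mathbf I$ belongs to $\mathbf I$.

Fix a finite set $\Gamma$ and $0<\theta\le|\Gamma|^{-n}$. Let $\mathcal A=\{\partial V:|\partial V|\ge2\}$, and for $S\in\mathcal A$ let $\mathbf J_S=\{V:\partial V=S\}$. We first choose a pseudorandom *coin* for each $S$.

**Lemma 1.** For all large $N$ there are maps $h_S:[N]^S\to\Gamma^{\mathbf J_S}\cup\{*\}$, $S\in\mathcal A$, such that for every $z\in\Gamma^{\mathbf J_S}$ and all $\phi_e:[N]^{S\setminus\{e\}}\to[0,1]$,
$$\Big|\,\mathbb E_{a}\Big[\big(\mathbb 1[h_S(a)=z]-\theta\big)\prod_{e\in S}\phi_e\big(a_{S\setminus\{e\}}\big)\Big]\Big|\le N^{-1/4},\tag{2}$$
where $a$ is uniform on $[N]^S$.

Fix such coins for each large $N$.

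**Definition 7.** A *protocol* has an arbitrary acyclic parent relation and independent inputs $(U_e)_{e\in\mathcal E}$ in standard Borel spaces. Each variable $V$ outputs a *state* $T_V\in\Gamma$ and a *record* $A^V\in[N]^{\partial V}$. Both are measurable functions of $U_{\partial V}$ and the states of its parents.

Let $A_e$ be the $e$-entry of the record of a fixed member of $e$. The protocol is *compliant* if:

1. with probability at least $1-1/N$, we have $A^V=A_{\partial V}$ for all $V$, and $T_{\mathbf J_S}=h_S(A_S)$ for all $S$ with $h_S(A_S)\ne *$;
2. the law of $(A_e)_e$ is within $1/N$ of uniform in total variation.

Compliance depends only on the law of the outputs. For closed $\mathbf I$ and $z\in\Gamma^{\mathbf I}$, define the observable event
$$F_z=\{h_S(A_S)=z_{\mathbf J_S}\text{ for every } S\in\mathcal A\text{ with }\mathbf J_S\subseteq\mathbf I\}.$$
Let $P_z$ be the law of the states under the intervention $T_{\mathbf I}:=z$.

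**Lemma 2 (Certified Randomization).** As $N\to\infty$, uniformly over compliant protocols, $\mathbb P(F_z)$ tends to a positive constant and
$$\max_t\big|\mathbb P(T=t\mid F_z)-P_z(t)\big|\to0 .$$

*Proof sketch.* The states carry boundedly many bits. Agreement of the records therefore confines $A_e$ to a short list determined by $U_e$. A treated variable might still choose among list entries in order to steer its coin. However, its choice must match the records of variables that each miss one of its confounders, and by (2) those variables cannot detect the coin. Dominating variables can detect it, so they are handled first, by induction. See Appendix B. ∎

**Lemma 3.** Let $\mathcal M\in\mathfrak M_G^L$, $L'\ge L$ and $\delta>0$. There are $\mathcal M^*\in\mathfrak M^L_G$ with $\rho(\mathcal M,\mathcal M^*)<\delta$ and a weakly open $O\ni p^{\mathcal M^*}$ such that:

(i) $O$ is a $\delta$-certificate over $\mathfrak M^{L'}_{\mathcal E}$ for $(\mathbf I,\mathbf V\setminus\mathbf I)$, for every closed $\mathbf I$;

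(ii) $O$ is a $\delta$-certificate over $\mathfrak M^{L'}_G$ for every unobstructed pair.

*Proof sketch.* Round each variable to a fine net $\Gamma$, let the coins override it, and encode its record in a tiny displacement from the net. An $L'$-Lipschitz child can hardly read this displacement. So any rival with nearly the same observational distribution yields a compliant protocol, and Lemma 2 gives (i). The resulting experiments identify every unobstructed effect, which gives (ii). See Appendix C. ∎

**Lemma 4.** If $(\mathbf X,\mathbf Y)$ is obstructed, then for each $\mathbf x$ the effect $p_{\mathbf x}(\mathbf Y)$ is unidentified on a dense open subset of $\mathfrak M_G^L$.

*Proof sketch.* The dominating variable can be given information about the natural value of $X$, while the child sees its actual value. We connect the two by a chain of hidden signs whose contribution vanishes unless $X$ has been intervened on. The resulting change in the effect is continuous in the model and nonzero on a dense set. See Appendix D. ∎

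**Theorem 1 (Dichotomy).** Let $G$ be any diagram, let $\mathbf X,\mathbf Y$ be disjoint, and let $L>0$.

(a) If $(\mathbf X,\mathbf Y)$ is unobstructed, there is a dense $G_\delta$ set of models in $\mathfrak M^L_G$ at which $p_{\mathbf x}(\mathbf Y)$ is identified for every $\mathbf x$.

(b) If $(\mathbf X,\mathbf Y)$ is obstructed, then for every $\mathbf x$ the models at which $p_{\mathbf x}(\mathbf Y)$ is identified are nowhere dense in $\mathfrak M_G^L$.

*Proof.* Part (b) is Lemma 4. For (a), let $O_j$ be the union of all $1/j$-certificates for $(\mathbf X,\mathbf Y)$ over $\mathfrak M^j_G$, for $j=1,2,\dots$. The set $\{\mathcal M\in\mathfrak M_G^L:p^{\mathcal M}\in O_j\}$ is open by (1). It is dense by Lemma 3(ii), applied with $L'=\max(j,L)$ and arbitrarily small $\delta$. By Baire's theorem, the intersection over $j$ is a dense $G_\delta$.

Let $\mathcal M$ lie in this intersection, and let $\mathcal M'\in\mathfrak M_G$ satisfy $p^{\mathcal M'}=p^{\mathcal M}$. Both models are $j$-Lipschitz for all large $j$. Their effects are therefore within $1/j$ for all large $j$, and hence equal. ∎

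**Theorem 2 (Generic Collapse).** Suppose that $\mathcal E$ contains no singleton.

(a) If no variable dominates another, then for every $\to$ and $L$, the models $\mathcal M\in\mathfrak M^L_{(\to,\mathcal E)}$ with $p^{\mathcal M}\in\mathfrak C_1(\mathcal E)$ are comeager. Moreover, $\mathfrak C_1(\mathcal E)$ contains a weakly dense $G_\delta$ subset of $\mathfrak S_1(\mathcal E)$.

(b) If $Y\neq X$ dominates $X$, then these models are nowhere dense whenever $X\to Y$.

*Proof.* (a) If $\partial V=\{e\}$, another member of $e$ would dominate $V$. So every variable has at least two confounders, and every set is closed. Let $O_j$ be the union of the sets that are $1/j$-certificates over $\mathfrak M^j_{\mathcal E}$ for all pairs $(\mathbf I,\mathbf V\setminus\mathbf I)$ simultaneously. Argue as in Theorem 1, using Lemma 3(i). The preimage of $\bigcap_jO_j$ is a dense $G_\delta$ in each $\mathfrak M^L_{(\to,\mathcal E)}$, and $\mathfrak S_1(\mathcal E)\cap\bigcap_jO_j\subseteq\mathfrak C_1(\mathcal E)$. This last intersection is dense in $\mathfrak S_1(\mathcal E)$ by (1).

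(b) The pair $(\{X\},\{Y\})$ is obstructed. ∎

Now let $\mathcal E_r$ consist of all $r$-element subsets of $\mathbf V$. The only restriction it places on the independent confounders is that each feed at most $r$ variables.

**Corollary 1.** For $2\le r<n$, Level 2 collapses generically to Level 1 over $\mathfrak M_{\mathcal E_r}$, in the sense of Theorem 2(a). For $r=n\ge2$, we have $\mathfrak C_1(\mathcal E_n)=\varnothing$.

*Proof.* If $r<n$, some $r$-set contains any given variable and omits any other given one, so there is no domination.

For $r=n$, let the single confounder encode a sample $\xi$ from a given $\mu$. Each $V$ outputs $\xi_V$, except that a child $Y$ of $X$ outputs a fixed value $y$ with probability $d(v_X,\xi_X)$. This model is $1$-Lipschitz and induces $\mu$. For any $x$ with $\mathbb E\,d(x,\xi_X)>0$, the effect $p_x(Y)$ depends on the choice of $y$. ∎

The second statement is the analogue of Proposition 2 of [14]. The first shows that, for Lipschitz models, excluding a global common cause already reverses that conclusion generically.

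**Corollary 2.** Fix $L$, a level $\alpha\in(0,1)$ and an unobstructed pair. From i.i.d. observations one can form confidence regions for $\mathbf x\mapsto p_{\mathbf x}(\mathbf Y)$ with coverage at least $1-\alpha$ at every model in $\mathfrak M^L_G$ and every sample size. At a comeager set of models, their diameter in $\sup_{\mathbf x}\mathsf W$ tends to zero almost surely.

*Proof.* Let $\hat p_s$ be the empirical distribution of $s$ observations. By compactness there are radii $r_s\to0$ such that $\mathsf W(\hat p_s,\mu)\le r_s$ with probability at least $1-\alpha$ under every $\mu$. Report the effects of all $\mathcal M'\in\mathfrak M_G^L$ with $\mathsf W(p^{\mathcal M'},\hat p_s)\le r_s$. Coverage is immediate.

If $p^{\mathcal M}\in\bigcap_jO_j$, with $O_j$ as in Theorem 1, then $p^{\mathcal M}$ lies in a $1/j$-certificate for each $j\ge L$. Almost surely, the ball of radius $r_s$ about $\hat p_s$ is eventually contained in that certificate. ∎

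## 6 Conclusion

For Lipschitz models with independent confounders, generic identification has a complete graphical criterion, and it differs from the worst-case criterion. Many hedges cease to be obstacles, and those that remain arise from domination.

The scope of these results should be kept in view. Typicality is meant in the sense of Baire category, and the certificates rely on fine structure in the observed values. We prove no rates of convergence. The perturbation is unavailable for variables with finite range, or when conditional densities must be equicontinuous in the variable's own value, as in one of the classes of [4]. The negative half of the dichotomy is proved for the topology on mechanisms only. Finally, independence of the confounders and the Lipschitz condition are assumptions, which the certificates do not verify.

Natural next questions concern conditional effects, diagrams that mix finite and continuous ranges, and the sample size needed to verify a certificate.

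## References

[1] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2), 1992.

[2] E. Bareinboim, J. D. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*, 2022.

[3] J. Bodik and N. Thams. Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002, 2026.

[4] P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

[5] S. Boreiri, N. Brunner, and P. Sekatski. Bell nonlocality in quantum networks with unreliable sources: Loophole-free postselection via self-testing. arXiv:2501.14027, 2025.

[6] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2), 1988.

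[7] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43(3), 2016.

[8] N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser, and R. W. Spekkens. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. In *Proceedings of UAI*, 2021.

[9] R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3), 2012.

[10] T. Fritz. Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 14, 2012.

[11] K. Genin and K. Kelly. The topology of statistical verifiability. In *Proceedings of TARK*, 2017.

[12] J. Heckman. Varieties of selection bias. *American Economic Review*, 80(2), 1990.

[13] Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *Proceedings of UAI*, 2006.

[14] D. Ibeling and T. Icard. A topological perspective on causal inference. In *Proceedings of NeurIPS*, 2021.

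[15] A. Kumar, R. Meka, and A. Sahai. Leakage-resilient secret sharing against colluding parties. In *Proceedings of FOCS*, 2019.

[16] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

[17] B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 17(4), 2015.

[18] J. Tian and J. Pearl. A general identification condition for causal effects. In *Proceedings of AAAI*, 2002.

# Appendices

## A Proofs from §4

*Proof of Fact 1.* The members of $\mathcal K_V^L$ are $L$-Lipschitz maps into the compact space $(\mathfrak P(\chi),\mathsf W)$. Total variation is weakly lower semicontinuous, so $\mathcal K^L_V$ is closed, and it is compact by Arzelà–Ascoli. Thus $\mathfrak M_G^L$ is a finite product of $L^1$ spaces with compact metric targets, and is complete.

For (1), run both models on the same $U$ and couple the variables optimally, in topological order. Suppose that the expected maximum discrepancy so far is $\Delta$. Then the next variable has expected discrepancy at most $L\Delta+\rho_V$, where $\rho_V$ is its term in $\rho$. So $\Delta$ grows to at most $(1+L)\Delta+\rho_V$, and iterating gives (1). ∎

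## B Certified Randomization

*Proof of Lemma 1.* Choose the values $h_S(a)$ independently, giving probability $\theta$ to each $z$ and the remaining probability to $*$. For fixed $z$ and fixed $\{0,1\}$-valued functions $\phi_e$, Hoeffding's inequality bounds the probability that (2) fails by $2\exp(-2N^{|S|-1/2})$. There are at most $|\Gamma|^n2^{|S|N^{|S|-1}}$ such choices, so for large $N$ some $h_S$ works for all of them. The expectation in (2) is linear in each $\phi_e$, so the bound extends to $[0,1]$-valued functions. ∎

### B.1 Short Lists

Fix a compliant protocol and an integer $K\ge2$. Logarithms are to base two. Define the list
$$\Lambda_e=\{a\in[N]:\mathbb P(A_e=a\mid U_e)\ge1/K\}.$$
It is a function of $U_e$ and has at most $K$ elements. Let $\ell_{e,i}$ be its $i$th smallest element, undefined if there is none.

**Lemma 5.** With $c=|\mathcal E|(n\log|\Gamma|+2)$,
$$\mathbb P(A_e\notin\Lambda_e)\le \frac{c}{\log K},\qquad \mathbb P(\ell_{e,i}=a)\le\frac{2K}{N}.$$

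*Proof.* Write $U_{-f}$ for all inputs other than $U_f$. The variable $A_e$ is a function of the independent inputs, so the chain rule gives
$$H(A_e\mid U_e)=I(A_e;U_{-e}\mid U_e)\le\sum_{f\ne e}I(A_e;U_f\mid U_{-f})=\sum_{f\ne e}H(A_e\mid U_{-f}).$$
For $f\ne e$ choose $W\in e\setminus f$, which exists by Definition 1. Its record is a function of $(T,U_{-f})$. By Fano's inequality,
$$H(A_e\mid U_{-f})\le H(T)+H(A_e\mid A_e^W)\le n\log|\Gamma|+2 .$$
Hence $H(A_e\mid U_e)\le c$. Markov's inequality, applied to minus the logarithm of the conditional probability of $A_e$, gives the first bound. For the second, $\mathbb P(a\in\Lambda_e)\le K\,\mathbb P(A_e=a)\le2K/N$. ∎

For $S\in\mathcal A$ and $i\in[K]^S$, write $\ell_i=(\ell_{e,i_e})_{e\in S}$.

**Lemma 6.** Let $\Psi$ be a product of $[0,1]$-valued functions, each depending on a proper subset of the inputs $U_S$. For each $z\in\Gamma^{\mathbf J_S}$,
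$$\Big|\mathbb E\Big[\mathbb 1[\ell_i\text{ defined}]\,\big(\mathbb 1[h_S(\ell_i)=z]-\theta\big)\,\Psi\Big]\Big|\le(2K)^{|S|}N^{-1/4}.$$

*Proof.* For each $e\in S$ and $b\in[N]$, independently draw $u_e(b)$ from the law of $U_e$ given $\ell_{e,i_e}=b$. If that event is null, choose $u_e(b)$ arbitrarily. Put $w_e(b)=\frac N{2K}\mathbb P(\ell_{e,i_e}=b)$, which lies in $[0,1]$ by Lemma 5. The expectation in the statement is the mean, over these draws, of
$$(2K)^{|S|}\,\mathbb E_a\Big[\big(\mathbb 1[h_S(a)=z]-\theta\big)\,\Psi\big((u_e(a_e))_e\big)\prod_{e\in S}w_e(a_e)\Big].$$
Every factor of $\Psi$ omits a coordinate of $a$. So does every $w_e$, because $|S|\ge2$. Now apply (2). ∎

### B.2 Proof of Lemma 2

Extend $z$ arbitrarily to all of $\mathbf V$, and let $\Xi_S=h_S^{-1}(z_{\mathbf J_S})$. For a family $\mathcal S\subseteq\mathcal A$ that is upward closed in $\mathcal A$ under inclusion, put
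$$\mathbf I(\mathcal S)=\bigcup_{S\in\mathcal S}\mathbf J_S,\qquad F_{\mathcal S}=\{A_S\in\Xi_S\text{ for all }S\in\mathcal S\}.$$
The sets $\mathbf I(\mathcal S)$ are exactly the closed sets.

Call $B\subseteq\mathcal E$ *$\mathcal S$-blind* if no member of $\mathcal S$ is a subset of $B$. An *$\mathcal S$-test* is a product $\Phi=\prod_B\phi_B(U_B)$ over the blind sets, with each $\phi_B$ measurable and $[0,1]$-valued. We use three properties.

- Products of tests are tests.
- By telescoping, $1-\Phi$ is a sum of at most $2^{|\mathcal E|}$ tests.
- If $V\notin\mathbf I(\mathcal S)$, then $\partial V$ is blind.

Below, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. It is uniform over compliant protocols and tests. The *good event* is the event in part 1 of Definition 7.

**Claim.** For every upward closed $\mathcal S$ and every $\mathcal S$-test $\Phi$,
$$\mathbb E[\mathbb 1_{F_{\mathcal S}}\Phi]=\theta^{|\mathcal S|}\,\mathbb E\Phi+o(1).\tag{3}$$

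First consider $\Phi=1$. Replace $(A_e)_e$ by a uniform vector, at a cost of $1/N$. If $S$ is maximal in $\mathcal S$, every other member of $\mathcal S$ omits a coordinate of $S$. So (2) lets us replace the indicator of $A_S\in\Xi_S$ by $\theta$. Repeating this gives $\mathbb P(F_{\mathcal S})=\theta^{|\mathcal S|}+o(1)$.

It therefore suffices to prove the inequality $\le$ in (3) for all tests. Applying it to the summands of $1-\Phi$ then gives the reverse inequality.

We use induction on $|\mathcal S|$, the empty case being trivial. Choose a minimal $S\in\mathcal S$. The induction hypothesis applies to the two upward closed families
$$\mathcal S'=\mathcal S\setminus\{S\},\qquad\mathcal S''=\{S_1\in\mathcal A:S_1\supsetneq S\}.$$
Partition the variables into $\mathbf J=\mathbf J_S$, the set $\mathbf I(\mathcal S'')$, and $\mathbf W=\{V:\partial V\not\supseteq S\}$.

Fix $t\in\Gamma^{\mathbf V}$ agreeing with $z$ on $\mathbf I(\mathcal S)$. Supply each $V$ with the parent states $t_{\mathbf{Pa}(V)}$. Let $E_V$ be the event that it then outputs state $t_V$, and let $a^V$ be the record it then outputs. Both depend only on $U_{\partial V}$. By acyclicity $\{T=t\}=\bigcap_VE_V$, and on this event $A^V=a^V$. Write $E_{\mathbf J}$ and $E_{\mathbf W}$ for the intersections over $\mathbf J$ and $\mathbf W$.

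For each $e\in S$, choose $f\in S\setminus\{e\}$ and $W_e\in e\setminus f$. Then $W_e\in\mathbf W$. Fix $X\in\mathbf J$ and put
$$a=a^X,\qquad b=\big(a_e^{W_e}\big)_{e\in S},\qquad\Lambda=\prod_{e\in S}\Lambda_e .$$

**Step 1: the records agree regardless of the strict dominators.** Let $\mathsf{Bad}$ be the event that $E_{\mathbf J}\cap E_{\mathbf W}$ holds but $a=b\in\Lambda$ fails.

Split $\mathsf{Bad}$ according to the position of each $a_e$ and each $b_e$ in $\Lambda_e$, counting absence as one more position. The positions of $a$ depend only on $U_S$, and that of $b_e$ only on $U_{\partial W_e}$. The set $S$ and all $\partial W$ with $W\in\mathbf W$ are $\mathcal S''$-blind. So $\mathbb 1_{\mathsf{Bad}}$ is a sum of at most $(K+1)^{2|S|}$ $\mathcal S''$-tests. By induction,
$$\mathbb P(F_{\mathcal S''}\cap\mathsf{Bad})=\theta^{|\mathcal S''|}\,\mathbb P(\mathsf{Bad})+o(1).$$

Suppose that $F_{\mathcal S''}$, $\mathsf{Bad}$ and the good event all hold. The coins give the variables in $\mathbf I(\mathcal S'')$ their states in $t$. All other variables satisfy $E_V$, so $T=t$ by induction along the parent relation. Hence $a=b=A_S$, and therefore $A_S\notin\Lambda$. Lemma 5 now gives
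$$\mathbb P(\mathsf{Bad})\le\beta_K+o(1),\qquad\text{where }\beta_K=\theta^{-|\mathcal A|}\,|\mathcal E|\,c/\log K.\tag{4}$$

**Step 2: a predictor that cannot detect the coin.** Fix an integer $m\geq 1$. Form $U^{(1)},\dots,U^{(m)}$ from $U$ by keeping $U_S$ and independently resampling all other inputs. Let $\hat b$ be the value of $b$ at the first $U^{(j)}$ lying in $E_{\mathbf W}$, undefined if there is none.

Put $g=\mathbb P(E_{\mathbf W}\mid U_S)$. The probability that $U\in E_{\mathbf W}$ while $\hat b$ is undefined equals $\mathbb E[g(1-g)^m]\le1/m$. The probability that some $U^{(j)}$ lies in $\mathsf{Bad}$ is at most $m\,\mathbb P(\mathsf{Bad})$. Since $E_{\mathbf J}$, $a$ and $\Lambda$ depend only on $U_S$, (4) yields
$$\mathbb P\big(T=t,\text{ but }A_S=\hat b\in\Lambda\text{ fails}\big)\le\frac1m+m\beta_K+o(1).\tag{5}$$
By Fubini's theorem we may fix the resampled inputs so that (5) still holds. Then $\hat b$ is a function of $U_S$.

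For $i\in[K]^S$, let $\psi_i$ indicate that $\hat b$ and $\ell_i$ are defined and equal. List entries are distinct, so $\sum_i\psi_i\le1$. Each $\psi_i$ is a Boolean combination of the events
$$U^{(j)}\in E_W\quad(W\in\mathbf W),\qquad\qquad b_e(U^{(j)})=\ell_{e,i_e}\quad(e\in S),$$
for $j\le m$. Each of these depends only on $U_{S\cap\partial W}$ for some $W\in\mathbf W$, and $S\cap\partial W$ is a proper subset of $S$. Thus $\psi_i$ is a sum of at most $2^{m(n+|S|)}$ products of the kind allowed in Lemma 6.

**Step 3: removing the coins.** Let $\Phi$ be an $\mathcal S$-test, and put
$$\Phi_t=\Phi\prod_{V\notin\mathbf I(\mathcal S)}\mathbb 1_{E_V},$$
which is again an $\mathcal S$-test. By (5),
$$\mathbb E\big[\mathbb 1_{F_{\mathcal S}}\mathbb 1_{T=t}\,\Phi\big]\le\sum_{i\in[K]^S}\mathbb E\big[\mathbb 1_{F_{\mathcal S'}}\,\mathbb 1[\ell_i\in\Xi_S]\,\psi_i\Phi_t\big]+\frac1m+m\beta_K+o(1).$$
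Since $S$ is minimal in $\mathcal S$, it is $\mathcal S'$-blind. So $\mathbb 1[\ell_i\in\Xi_S]\psi_i\Phi_t$ is an $\mathcal S'$-test. By induction we may replace $\mathbb 1_{F_{\mathcal S'}}$ by $\theta^{|\mathcal S|-1}$, with error $o(1)$.

Next condition on the inputs outside $S$. Every factor of $\Phi_t$ then depends on a proper subset of $U_S$. By Step 2 and Lemma 6, we may replace $\mathbb 1[\ell_i\in\Xi_S]$ by $\theta$, again with error $o(1)$. Using $\sum_i\psi_i\le1$, we obtain
$$\mathbb E\big[\mathbb 1_{F_{\mathcal S}}\mathbb 1_{T=t}\,\Phi\big]\le\theta^{|\mathcal S|}\,\mathbb E\Phi_t+\frac1m+m\beta_K+o(1).$$

Sum over all $t$ agreeing with $z$ on $\mathbf I(\mathcal S)$. On $F_{\mathcal S}$ and the good event, $T$ is one of these vectors. Also $\sum_t\Phi_t=\Phi$, because the intervened system has a unique solution. Hence
$$\mathbb E[\mathbb 1_{F_{\mathcal S}}\Phi]\le\theta^{|\mathcal S|}\,\mathbb E\Phi+|\Gamma|^n\Big(\frac1m+m\beta_K\Big)+o(1).$$
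Let $N\to\infty$, then $K\to\infty$, then $m\to\infty$. This proves the Claim.

Finally, let $\mathbf I=\mathbf I(\mathcal S)$, so that $F_z=F_{\mathcal S}$. For $t$ agreeing with $z$ on $\mathbf I$, take $\Phi=\prod_{V\notin\mathbf I}\mathbb 1_{E_V}$. Then $\mathbb E\Phi=P_z(t)$, and $\Phi=\mathbb 1_{T=t}$ on the intersection of $F_z$ with the good event. So (3) gives
$$\mathbb P(F_z,\,T=t)=\theta^{|\mathcal S|}P_z(t)+o(1).$$
For any other $t$, we have $P_z(t)=0$ and $\mathbb P(F_z,T=t)\le1/N$. Dividing by $\mathbb P(F_z)=\theta^{|\mathcal S|}+o(1)$ completes the proof. ∎

## C Density of Certificates

*Proof of Lemma 3.* Choose $\epsilon>0$ with
$$5n\epsilon<\delta,\qquad 2n\epsilon\le\tfrac12,\qquad 2(1+L')^n(n+1)\epsilon<\delta/2.$$
Let $\Gamma\subset\chi$ be a finite $\epsilon$-net, and let $r:\chi\to\Gamma$ be a measurable nearest-point map. Put $\theta=\epsilon|\Gamma|^{-n}$, and take the coins of Lemma 1 for a large $N$. By (2), for large $N$ each coin differs from $*$ on at most a fraction $2\epsilon$ of its inputs.

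Choose $\eta>0$ smaller than $\epsilon$, than $1/(2nL'N)$, and than half the least distance between distinct points of $\Gamma$. Since $\chi$ has no isolated points, for each $V$ we can choose pairwise disjoint open balls
$$B_V(\gamma,a),\qquad\gamma\in\Gamma,\ a\in[N]^{\partial V},$$
with $B_V(\gamma,a)$ contained in the $\eta$-ball about $\gamma$. Let $\iota_V(\gamma,a)$ be its center. *Decode* a value $v$ of $V$ as the state $r(v)$ together with a record. The record is $a$ if $v\in B_V(\gamma,a)$, and a fixed default if $v$ lies in no ball. Points of $B_V(\gamma,a)$ thus decode to $(\gamma,a)$.

**The perturbed model.** Define tags $A^*_e=\lceil NU_e\rceil$, which are almost surely in $[N]$, uniform and independent. In $\mathcal M^*$, the variable $V$ acts as follows.

1. It samples from its kernel in $\mathcal M$ and rounds the result by $r$.
2. With probability $\epsilon$, it replaces the result by a uniform element of $\Gamma$.
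3. If $\partial V\in\mathcal A$ and $h_{\partial V}(A^*_{\partial V})\ne*$, it replaces the result by the state that this coin prescribes for $V$.
4. It outputs $\iota_V(\gamma,A^*_{\partial V})$, where $\gamma$ is the current result.

For fixed $U$, these operations post-process the original sample without consulting the parents. They cannot increase total variation, so $\mathcal M^*\in\mathfrak M^L_G$. They contribute at most $\epsilon$, $\epsilon$, $2\epsilon$ and $\eta$ per variable to $\rho$. Hence $\rho(\mathcal M,\mathcal M^*)<\delta$.

Let $q^*$ be the decoded observational law of $\mathcal M^*$, on the finite set $\Omega=\prod_V(\Gamma\times[N]^{\partial V})$. Under $q^*$ the records agree, the tags are uniform, and the coins are obeyed. Define
$$O=\Big\{\mu:\ \mu\Big(\prod_VB_V(o_V)\Big)>q^*(o)-\frac1{4N|\Omega|}\ \text{ for all }o\in\Omega\Big\}.$$
This set is weakly open and contains $p^{\mathcal M^*}$. If $\mu\in O$, its decoded law is within $1/(4N)$ of $q^*$ in total variation. Moreover, with $\mu$-probability at least $1-1/(4N)$, every variable lies in one of its balls.

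**Rivals yield compliant protocols.** Let $\mathcal M'\in\mathfrak M^{L'}_{\mathcal E}$ satisfy $p^{\mathcal M'}\in O$. Form a protocol in which each variable samples from its kernel in $\mathcal M'$, evaluated at the *states* of its parents, and outputs the decoded sample. The private noise needed for sampling can be appended to any one of its confounders.

Couple this protocol with $\mathcal M'$, using the same confounders. As long as the earlier samples coincide and lie in their balls, the next two kernels differ by at most $L'\eta$ in total variation. The output law of the protocol is therefore within
$$nL'\eta+\frac1{4N}+\frac1{4N}\le\frac1N$$
of $q^*$. So the protocol is compliant.

Its states follow the *rounded model* $\bar{\mathcal M}'$, whose kernels are those of $\mathcal M'$ pushed forward by $r$. This remains true under interventions with values in $\Gamma$. By Lemma 2, for closed $\mathbf I$ and $z\in\Gamma^{\mathbf I}$,
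$$p_z^{\bar{\mathcal M}'}(t)=q^*(T=t\mid F_z)+o(1),\tag{6}$$
uniformly over $\mathcal M'$ as $N\to\infty$. The leading term does not depend on $\mathcal M'$.

The rounded model is $L'$-Lipschitz and within $n\epsilon$ of $\mathcal M'$. By (1), for every intervention,
$$\mathsf W\big(p_{\mathbf x}^{\mathcal M'},\,p_{r(\mathbf x)}^{\bar{\mathcal M}'}\big)\le(1+L')^n(n+1)\epsilon<\delta/4.\tag{7}$$
Together, (6) and (7) prove (i) for large $N$.

**Unobstructed effects.** Now let $\mathcal M'\in\mathfrak M^{L'}_G$, and let $(\mathbf X,\mathbf Y)$ be unobstructed. Following [18], define for $t\in\Gamma^{\mathbf V}$
$$Q[\mathbf A](t)=\mathbb E\prod_{V\in\mathbf A}\bar k_V^U\big(t_V\mid t_{\mathbf{Pa}(V)}\big),$$
where $\bar k$ denotes the kernels of $\bar{\mathcal M}'$. Two rules follow from this definition.

- **(Q1)** If $\mathbf A$ and $\mathbf B$ are disjoint and no member of one is a sibling of a member of the other, then $Q[\mathbf A\cup\mathbf B]=Q[\mathbf A]\,Q[\mathbf B]$.
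- **(Q2)** If $\mathbf A\subseteq\mathbf B$ and no member of $\mathbf B\setminus\mathbf A$ is a parent of a member of $\mathbf A$, then $Q[\mathbf A]=\sum_{t_{\mathbf B\setminus\mathbf A}}Q[\mathbf B]$.

The law of $\mathbf D$ under $\mathbf X:=t_{\mathbf X}$ is $Q[\mathbf D]=\prod_{\mathbf C}Q[\mathbf C]$, where $\mathbf C$ ranges over the districts of $\mathbf D$. Fix one district $\mathbf C$. Let $\mathbf R\supseteq\mathbf C$ be the set of variables dominated by some member of $\mathbf C$, and put
$$\mathbf I=\{V\notin\mathbf R:|\partial V|\ge2\},\qquad\mathbf B=\mathbf V\setminus\mathbf I .$$
Domination is transitive, so $\mathbf I$ is closed. The values of $Q[\mathbf B]$ are the experimental probabilities in (6).

Each member of $\mathbf B\setminus\mathbf R$ has a single confounder, and so is dominated by each of its siblings. It therefore has no sibling in $\mathbf R$. List $\mathbf B$ in topological order as $V_1,V_2,\dots$, and let $\mathbf B_j=\{V_1,\dots,V_j\}$. By (Q2), each $Q[\mathbf B_j]$ is a marginal of $Q[\mathbf B]$. By (Q1), $Q[\mathbf B_j]=Q[\mathbf B_j\cap\mathbf R]\,Q[\mathbf B_j\setminus\mathbf R]$. Consequently, when $Q[\mathbf B]$ is positive,
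$$Q[\mathbf R]=\prod_{j:\,V_j\in\mathbf R}\frac{Q[\mathbf B_j]}{Q[\mathbf B_{j-1}]}.$$

No $Z\in\mathbf R\setminus\mathbf C$ is a parent of a member of $\mathbf C$. Indeed, if such a $Z$ were in $\mathbf X$, the pair would be obstructed. Otherwise $Z$ would lie in $\mathbf D$. It is a sibling of the member of $\mathbf C$ that dominates it, so it would then lie in $\mathbf C$. Thus (Q2) expresses $Q[\mathbf C]$ as a marginal of $Q[\mathbf R]$.

It follows that the effect in $\bar{\mathcal M}'$ is a fixed rational function of the probabilities in (6). This function is uniformly continuous on any region where those probabilities are bounded away from zero.

To obtain such a bound, consider $\mathcal M^*$ itself. With probability at least $1-2n\epsilon\ge\frac12$, all of its coins equal $*$. In that case each variable takes each state with conditional probability at least $\epsilon/|\Gamma|$. So for its rounded model, every probability in (6) with $t_{\mathbf I}=z$ is at least $\frac12(\epsilon/|\Gamma|)^n$. By (6), half of this bound holds for every $\mathcal M'$ when $N$ is large.

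The rounded effects of any two rivals therefore differ by $o(1)$, and (7) gives (ii). There are finitely many pairs $(\mathbf X,\mathbf Y)$, so one $N$ serves for all of them. ∎

## D Obstructed Effects

*Proof of Lemma 4.* Choose $X\in\mathbf X$ and distinct $V_0,\dots,V_q\in\mathbf D$, with $q\ge0$, such that:

- $V_0$ dominates $X$;
- $V_q$ is a child of $X$;
- $V_{j-1},V_j\in e_j$ for some $e_j\in\mathcal E$, for $1\le j\le q$.

Let $x$ be the value of $X$ in $\mathbf x$, and fix $x'\ne x$. Choose Lipschitz functions $\alpha,\psi:\chi\to[0,1]$ with $\alpha\psi=0$, $\psi(x)=1$ and $\alpha(x')=1$. Choose a Lipschitz $\sigma:\chi\to[-1,1]$ and points $y^{\pm}$ with $\sigma(y^\pm)=\pm1$.

For each $Z\in\mathbf D\setminus\mathbf Y$, select one child of $Z$ in $\mathbf D$. For $V\in\mathbf D$, let $\pi_V(\mathbf p)$ be the product of $\sigma(\mathbf p_Z)$ over the variables $Z$ that selected $V$. Write $k(g\mid\mathbf p)=\int g\,dk(\cdot\mid\mathbf p)$.

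**A rival model.** Given $\mathcal M\in\mathfrak M_G^L$, define
$$w(u)=\Big(\min_{\mathbf p}k_X^u(\alpha\mid\mathbf p)\Big)^2,\qquad \tau^u(dv\mid\mathbf p)=w(u)\Big(\frac{\alpha(v)}{k_X^u(\alpha\mid\mathbf p)}-1\Big)k^u_X(dv\mid\mathbf p),$$
with $\tau^u=0$ when $w(u)=0$. For $0\le j\le q$, define
$$\nu_j^u(dv\mid\mathbf p)=\tfrac14\,\pi_{V_j}(\mathbf p)\,\big(\sigma(v)-k^u_{V_j}(\sigma\mid\mathbf p)\big)\,k^u_{V_j}(dv\mid\mathbf p).$$
These signed kernels have total mass zero, and satisfy $|\tau|\le k_X$ and $|\nu_j|\le\frac12k_{V_j}$. They are Lipschitz in $\mathbf p$ in total variation, uniformly in $u$. For $\tau$ this holds because $\mathbf p\mapsto w(u)/k_X^u(\alpha\mid\mathbf p)$ is bounded by $1$ and is $L$-Lipschitz. Since $\alpha\psi=0$,
$$\psi\cdot(w\,k_X+\tau)=0.\tag{8}$$

Take independent fair signs $s_0,\dots,s_q$. Append $s_0$ to any confounder of $X$, and append $s_j$ to $U_{e_j}$ for $j\ge1$. The enlarged confounders can again be coded as uniform variables. Put
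$$\zeta_0=w+s_0,\qquad\zeta_j=s_j\ \ (1\le j\le q),\qquad\zeta_{q+1}=\psi(v_X).$$
Define $\mathcal M'$ by
$$k'_X=k_X+s_0\tau,\qquad k'_{V_j}=k_{V_j}+\zeta_j\zeta_{j+1}\,\nu_j,$$
leaving all other kernels unchanged. These are probability kernels because $|\zeta_j\zeta_{j+1}|\le2$. The variable $V_0$ has access to $w$ and $s_0$ because it dominates $X$. The variable $V_q$ has access to $v_X$ because it is a child of $X$. Hence $\mathcal M'\in\mathfrak M_G$.

Expand $\prod_jk'_{V_j}$ and average over $s_1,\dots,s_q$. A term survives only if each of these signs occurs an even number of times. This leaves
$$\prod_jk_{V_j}+(w+s_0)\,\psi(v_X)\prod_j\nu_j .\tag{9}$$
For the observational distribution, multiply (9) by $k_X+s_0\tau$ and average over $s_0$. The first term contributes $k_X\prod_jk_{V_j}$, and the second vanishes by (8). Therefore $p^{\mathcal M'}=p^{\mathcal M}$.

Under $\mathbf X:=\mathbf x$, the kernel of $X$ is removed and $\psi(v_X)=1$. By (9), the expectation of $\prod_{Y\in\mathbf Y}\sigma(v_Y)$ in $\mathcal M'$ exceeds that in $\mathcal M$ by
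$$\Delta(\mathcal M)=\mathbb E\Big[w\int\prod_{Y\in\mathbf Y}\sigma(v_Y)\ \prod_{j}\nu_j\prod_{V\in\mathbf D\setminus\{V_0,\dots,V_q\}}k_V\Big].$$
Here the kernels are composed in topological order, with $\mathbf v_{\mathbf X}=\mathbf x$. So the effect is unidentified wherever $\Delta\ne0$.

**The set $\{\Delta\ne0\}$ is open.** The expression inside the expectation is a continuous function of the kernels on the compact space $\prod_V\mathcal K_V^L$. Indeed, integrating a continuous function against a kernel is jointly continuous in the kernel and the remaining arguments. Convergence in $\rho$ implies convergence of the kernels in probability, so $\Delta$ is continuous by bounded convergence.

**The set $\{\Delta\ne0\}$ is dense.** Mixing $k_X$ with an arbitrarily small multiple of the point mass at $x'$ makes $w>0$ everywhere. So we may assume $\mathbb Ew>0$.

For $V\in\mathbf D$, let $k_V^0(\cdot\mid\mathbf p)$ be the distribution on $\{y^+,y^-\}$ under which $\sigma$ has mean $\kappa\,\pi_V(\mathbf p)$. Choose $\kappa\in(0,1)$ small enough that these kernels are $L$-Lipschitz. For $\lambda\in[0,1]$, define $\mathcal M_\lambda\in\mathfrak M^L_G$ by replacing $k_V$ with $(1-\lambda)k_V+\lambda k_V^0$ for each $V\in\mathbf D$. Since $X\notin\mathbf D$, the weight $w$ does not change, and $\Delta(\mathcal M_\lambda)$ is a polynomial in $\lambda$.

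At $\lambda=1$, all variables in $\mathbf D$ take values in $\{y^+,y^-\}$, so each $\pi_V$ is $\pm1$. Integrate in reverse topological order. When $V$ is reached, the integrand depends on $v_V$ through exactly one factor $\sigma(v_V)$. This factor comes from $\mathbf Y$ if $V\in\mathbf Y$, and from the selected child of $V$ otherwise. The relevant integrals are
$$\int\sigma\,dk_V^0=\kappa\,\pi_V,\qquad\int\sigma\,d\nu_j=\tfrac14(1-\kappa^2)\,\pi_{V_j}.$$
Hence
$$\Delta(\mathcal M_1)=\mathbb Ew\cdot\kappa^{|\mathbf D|-q-1}\Big(\frac{1-\kappa^2}{4}\Big)^{q+1}>0 .$$
The polynomial is therefore not identically zero, and $\Delta(\mathcal M_\lambda)\ne0$ for all sufficiently small $\lambda>0$. Since $\mathcal M_\lambda\to\mathcal M$ as $\lambda\to0$, the set $\{\Delta\ne0\}$ is dense. ∎
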